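\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\wstar}{w^\star}
\newcommand{\LD}{L_D^\star}

\title{Weighted Data Selection:\\Short Proofs of the Upper-Half and Five-Dimensional Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much geometry do the sharp laws of weighted data selection require?
Liu and Wang showed that the worst-case risk ratio of minimum-norm least
squares satisfies $\Gamma_d(n)=3-n/d$ for $\lceil3d/2\rceil\le n\le2d-1$,
and that $\Gamma_5(6)=11/5$. We give short, self-contained proofs of both
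theorems, for arbitrary evaluation weights and feature ranks and with
span-preserving selections. One lemma on bounded polyhedra supplies all
training weights and reduces the first law to a two-paragraph induction.
For the second, a single connectedness argument replaces the classification
of interacting rank-three circuits, and a choice of coordinates replaces
the circuit-plane graph. Zhang's bound $\Gamma_4(5)\le2$, an input to the
earlier proof, is obtained along the way.
\end{abstract}

\section{Introduction}
A selector keeps at most $n$ examples of a regression dataset in $\R^d$,
reweights them, and passes them to the minimum-norm least-squares learner.
The output is scored on the whole dataset, and $\Gamma_d(n)$ is the
worst-case ratio of the best achievable score to the optimal risk. We
reprove the two main theorems of \citet{liu2026} on this ratio.

\paragraph{Prior results and what is simplified.}
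\citet{hanneke2025data} determined the ratio for $n\le d$ and $n\ge2d$, and
posed the remaining budgets as an open problem \citep{hanneke2025open}.
\citet{zhang2026} settled $n=2d-1$ and the dimensions $d\le4$, and gave a
simplex-block lower bound at every budget. That paper credits Dewa with
independent proofs of the case $n=2d-1$ and of the lower bound.
\citet{liu2026} matched the lower bound for $n\ge3d/2$ and at
$(d,n)=(5,6)$. Theirs are the only earlier proofs of these two laws that we
know. Our contribution is the shorter route to the upper bounds, summarized
in Table~\ref{tab:compare}.

\begin{table}[ht]
\centering\small
\caption{Proof-level comparison with \citet{liu2026}.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}XX@{}}
\toprule
Earlier ingredient & Replacement \\
\midrule
Separate realization, lifting, and penalty limits
 & One lemma on bounded polyhedra (Lemma~\ref{lem:real}) \\
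Minimum certificates and positive-basis structure
 & Projection along any circuit of rank at least two \\
Exceptional roots, comparison moments, noncentered volume sampling, and the
classification of shared rank-three circuits
 & One slice argument (Lemma~\ref{lem:slice}) \\
Zhang's four-dimensional theorem
 & The same slice argument \\
Plane-intersection, short-cycle, and graph-probability lemmas
 & One basis adapted to all triangles (Lemma~\ref{lem:coord}) \\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Relation to earlier techniques.}
Several ideas are inherited, and we prove each in the form we need. From
\citet{liu2026} we take the induction ending in independent lines, the
mean-zero vertex mixture of Lemma~\ref{lem:anchor}, and the use of signs and
connectedness on a symmetric polytope. Roots, covers by two circuit spans,
and minimal representations over a small spanning set appear both there and
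in \citet{zhang2026}, and the matching examples come from those papers.
Lemma~\ref{lem:real} unifies their realization lemmas and belongs to the
classical geometry of weighted least-squares solutions
\citep{bental1990,hanke1993}. The estimate \eqref{eq:overlap} resembles one
used for simple games by \citet{hof2018}. The new steps are the structural
Lemmas~\ref{lem:slice} and~\ref{lem:coord}.

\section{Problem and the two sharp laws}
An instance $D$ consists of finitely many rows $(x_i,y_i)\in\R^d\times\R$
with evaluation weights $p_i>0$ summing to one. Put
$L_D(w)=\sum_ip_i(x_i^\top w-y_i)^2$ and $U=\spann\{x_i\}$. Let $\wstar\in U$
be the minimum-norm minimizer of $L_D$, and let $\LD=L_D(\wstar)$.
A \emph{selection} is a probability vector $q$ on the rows. Its output
$\widehat w(q)$ is the minimum-norm minimizer of
$\sum_iq_i(x_i^\top w-y_i)^2$, that is, the unique minimizer in
$U_q=\spann\{x_i:q_i>0\}$. Set
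\[
 \Gamma_d(n)=\sup_{D:\,\LD>0}\ \inf_{|\supp q|\le n}
 \frac{L_D(\widehat w(q))}{\LD}.
\]

\begin{theorem}[Upper-half law; \citealp{liu2026}]
\label{thm:half}
If $1\le t\le\lfloor d/2\rfloor$, then $\Gamma_d(2d-t)=1+t/d$. Given an
instance and $\varepsilon>0$, some selection has $|\supp q|\le2d-t$,
$U_q=U$, and $L_D(\widehat w(q))\le(1+t/d+\varepsilon)\LD$. The uniform
instance with rows $(e_j,1),(e_j,3)$, $1\le j\le d$, has ratio exactly
$1+t/d$.
\end{theorem}

\begin{theorem}[Five-dimensional law; \citealp{liu2026}]
\label{thm:five}
We have $\Gamma_5(6)=11/5$. Given an instance in $\R^5$ and
$\varepsilon>0$, some selection has $|\supp q|\le6$, $U_q=U$, and
$L_D(\widehat w(q))\le(11/5+\varepsilon)\LD$. An instance with seven rows
has ratio exactly $11/5$.
\end{theorem}

\subsection{Proof architecture}
We replace training by a question about polyhedra.
Sections~\ref{sec:half} and~\ref{sec:five} answer that question for the two
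laws, and Section~\ref{sec:transfer} returns to regression. Only elementary
convexity is assumed, including Stiemke's lemma: finitely many vectors $u_i$
satisfy a linear relation with all coefficients positive, unless some $h$
has $u_i^\top h\le0$ for all $i$ with at least one inequality strict.

\subsection{The training interface}
\begin{lemma}[From a bounded polyhedron to a fit]
\label{lem:real}
Suppose $U\ne0$. Let $F\subseteq U$ be bounded and defined within $U$ by at
most $n$ conditions, each of the form $x_i^\top w=y_i$, $x_i^\top w\le y_i$,
or $x_i^\top w\ge y_i$. Then every $w\in F$ is a limit of outputs
$\widehat w(q)$ with $|\supp q|\le n$ and $U_q=U$.
\end{lemma}
\begin{proof}
Write $r_i=y_i-x_i^\top w$. Let $I$ consist of the defining rows with
$r_i\ne0$, and let $J$ be a maximal subset of the other defining rows with
independent features. If $h\in U$ satisfies $x_j^\top h=0$ on $J$ and
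$r_ix_i^\top h\le0$ on $I$, then $F$ contains the ray $w+\R_{\ge0}h$, so
$h=0$. Hence the features of $I\cup J$ span $U$, and Stiemke's lemma, applied
modulo the features of $J$, gives
\[
 \sum_{i\in I}c_ir_ix_i+\sum_{j\in J}c_jx_j=0,
 \qquad c_i>0\quad(i\in I).
\]
Choose $h\in U$ with $x_j^\top h=-c_j$ on $J$. The residuals $r_i^\epsilon$
at $w+\epsilon h$ equal $\epsilon c_j$ on $J$. For small $\epsilon>0$, use the
positive weights $c_ir_i/r_i^\epsilon$ on $I$ and $1/\epsilon$ on $J$. The
displayed identity is then the normal equation at $w+\epsilon h$. Normalize
the weights and let $\epsilon\to0$.
\end{proof}

\subsection{Configurations and circuits}
A \emph{configuration} of dimension $m$ is a finite family of \emph{roots}
$v_i$ spanning an $m$-dimensional Euclidean space, together with weights
\[
 \lambda_i>0,\qquad \sum_i\lambda_i=1,\qquad \sum_i\lambda_iv_i=0.
\]
Zero and repeated roots are allowed. The \emph{value} of a root $v$ at $z$ is
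$v^\top z$. For an integer $s\ge0$, call $z$ \emph{$s$-admissible} if it lies
in a bounded polyhedron defined by at most $m+s$ conditions of the form
$v_i^\top z=1$ or $v_i^\top z\le1$. These points form a nonempty compact set.
Define
\[
 R(z)=\sum_i\lambda_i(v_i^\top z)^2,\qquad
 \delta_s=\min\{R(z):z\text{ is $s$-admissible}\}.
\]
Working \emph{modulo} a subspace $P$ means projecting the roots onto
$P^\perp$. The result, with the same weights, is again a configuration.

A \emph{circuit} is a minimal nonempty set $A$ of roots satisfying a relation
with positive coefficients. Equivalently, $A$ has such a relation and becomes
independent when one root is deleted. Its span is denoted by $P_A$, and its
rank is $\dim P_A=|A|-1$. A \emph{triangle} is a circuit of rank two. We use
four standard facts.
\begin{enumerate}[leftmargin=*,label=(C\arabic*)]
\item Every nonnegative relation is a sum of positive relations on circuits:
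repeatedly subtract the largest possible multiple of one.
\item A nonzero vector in the span of a union of circuits is a positive
combination of independent roots of that union. Indeed, add circuit
relations to make all coefficients positive, and apply Carath\'eodory's
theorem for cones.
\item If all circuits have rank at most one, the roots lie on $m$ independent
lines and occupy both rays of each. Both rays are occupied because every
root lies in a circuit, by (C1). A minimal dependence among distinct lines
could therefore be signed to give a circuit of rank at least two.
\item If $v^\top h\le0$ for all $v$ in a circuit $A$, then $h\perp P_A$.
Consequently $z$ is $1$-admissible whenever the roots of $A$ have value at
most one and $m-\dim P_A$ roots, independent modulo $P_A$, have value one.
\end{enumerate}

\section{The induction behind the upper-half bound}
\label{sec:half}
\begin{proposition}[Upper-half bound]
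\label{prop:half}
If $1/2\le\theta\le1$ and $s\ge\theta m$, then $\delta_s\le1-\theta$.
\end{proposition}
\begin{proof}
Use induction on $m$; the case $m=0$ is trivial. Suppose a circuit $A$ has
rank $r\ge2$. Since $s-1\ge\theta(m-r)$, the configuration modulo $P_A$ has
an $(s-1)$-admissible point $z\in P_A^\perp$ with $R(z)\le1-\theta$. Impose
its defining conditions on the unprojected roots, and add the $r+1$
inequalities of $A$. By (C4), these at most $m+s$ conditions define a bounded
polyhedron, and it contains $z$.

Otherwise the roots lie on $m$ independent lines, by (C3). Weigh each line by
the total weight of its nonzero roots. On each of the $\min(s,m)$ heaviest
lines, impose the inequalities of two oppositely directed roots, and take $z$
orthogonal to the line. On each remaining line, require a longest root to
have value one. This determines an $s$-admissible point. All values at $z$
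lie in $[-1,1]$ and vanish on the heavy lines, so $R(z)\le1-\theta$.
\end{proof}

\section{The geometry behind the six-point bound}
\label{sec:five}
\begin{proposition}[One spare row]
\label{prop:five}
If $m\le4$, then $\delta_1\le1$. If $m=5$, then $\delta_1\le6/5$.
\end{proposition}

By (C1), fix a decomposition $\lambda=\sum_C\pi_C\beta^C$, where $\pi$ is a
probability on circuits and $\beta^C$ is the positive relation of $C$ with
coefficient sum one. Let $\rho_A(C)$ be the rank of $C$ modulo $P_A$. The
roots of $C$ outside $P_A$, if there are any, are dependent modulo $P_A$, so
\begin{equation}
 \rho_A(C)>0\quad\Longrightarrow\quad |C\setminus P_A|\ge\rho_A(C)+1.
 \label{eq:count}
\end{equation}

\begin{lemma}[Anchor bound]
\label{lem:anchor}
Every circuit $A$ satisfies $\delta_1\le\sum_C\pi_C\,\rho_A(C)$.
\end{lemma}
\begin{proof}
The polyhedron $\{z\in P_A^\perp:v_i^\top z\le1\text{ for all }i\}$ is
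bounded, since the roots span and have a positive relation. It contains
zero, and its vertices are $1$-admissible by (C4). Let $z$ be a random vertex
with mean zero. The slacks $\sigma_i=1-v_i^\top z$ are nonnegative and have
mean one.

Modulo $P_A$, the relation $\beta^C$ is a convex combination of normalized
circuit relations $\alpha$, each on at most $\rho_A(C)+1$ roots. For such a
relation, $\sum_i\alpha_i\sigma_i=1$, so $\alpha_i\sigma_i\le1$ and
\[
 \sum_i\alpha_i(v_i^\top z)^2=\sum_i\alpha_i\sigma_i^2-1
 \le\sum_{i\in\supp\alpha}\sigma_i-1.
\]
The right side has mean at most $\rho_A(C)$. Averaging over $\alpha$ and $C$
gives $\mathbb ER(z)\le\sum_C\pi_C\rho_A(C)$.
\end{proof}

\paragraph{The case split.}
For the rest of this section assume $m\le5$ and $\delta_1>1$. By
Lemma~\ref{lem:anchor}, for every circuit $A$ there is a circuit $B$ with
$\rho_A(B)\ge2$. The maximum rank $r$ of a circuit therefore satisfies
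$2\le r\le m-2$. Either $r=m-2$ with $m\in\{4,5\}$, or $(m,r)=(5,2)$.

\subsection{First mechanism: slices across a circuit of corank two}
\label{sec:slice}
\begin{lemma}[Two-space cover]
\label{lem:slice}
If a circuit $A$ has rank $m-2$, then the roots outside $P_A$ span a space
$S$ of dimension at most $m-2$.
\end{lemma}
\begin{proof}
Write $P=P_A$, call the roots outside $P$ \emph{outer}, and consider the
symmetric polytopes
\[
 Q=\{z:|v^\top z|\le1\text{ for all roots }v\},\qquad
 Q_P=\{\omega\in P:|v^\top\omega|\le1\text{ for all roots }v\in P\}.
\]
Since $R\le1$ on $Q$, no point of $Q$ is $1$-admissible. A root is
\emph{tight} at a point if its value there, called its \emph{sign}, is
$\pm1$. A \emph{slice} is the intersection of $Q$ with a plane
$\omega+P^\perp$. At every point of $Q$,
\begin{equation}
 \text{two tight outer roots have equal signs if and only if they are
 parallel modulo $P$.}
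 \label{eq:sign}
\end{equation}
Indeed, nonparallel roots of equal sign at $z$ would make $z$ or $-z$
admissible, by (C4). Given parallel roots of opposite signs, move within the
slice, keeping both values fixed, until an outer root not parallel to them
is tight. It shares its sign with one of them, which was just excluded.

\smallskip\noindent\emph{Step 1: two opposite corners persist in every slice.}
At a vertex of the slice through zero, two roots $g,h$ independent modulo $P$
are tight. By \eqref{eq:sign}, we may take their signs to be $1$ and $-1$.
Let $G$ and $H$ consist of the roots that are, modulo $P$, positive multiples
of $g$ and of $h$. For $\omega\in Q_P$, define $z(\omega)\in\omega+P^\perp$ by
\[
 \max_{v\in G}v^\top z(\omega)=1,\qquad \min_{v\in H}v^\top z(\omega)=-1.
\]
These equations determine the values of $g$ and $h$, and hence $z(\omega)$,
continuously in $\omega$. Put $z'(\omega)=-z(-\omega)\in\omega+P^\perp$. The
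set
\[
 \Omega=\{\omega\in Q_P:z(\omega)\in Q\text{ and }z'(\omega)\in Q\}
\]
is closed and symmetric, and contains zero. We show that it is open in $Q_P$.

Let $\omega\in\Omega$, and let an outer root $v$ have value $1$ at
$z(\omega)$. By \eqref{eq:sign}, it is a multiple of $g$ modulo $P$. If the
multiple were negative, $z(\omega)$ would both maximize and minimize $g$ on
its slice, so every root of $G$ would be constant on that slice. But one of
them has value $1$ at $z(\omega)$ and one has value $-1$ at $z'(\omega)$,
contrary to \eqref{eq:sign}. Thus $v\in G$. Likewise an outer root of value
$-1$ at $z(\omega)$ lies in $H$. So each inequality of $Q$ that is an equality
at $z(\omega)$ holds on all of $z(Q_P)$, and the others hold near $z(\omega)$.
The same applies at $-\omega$. Hence $\Omega$ is open, and $\Omega=Q_P$ by
connectedness.

\smallskip\noindent\emph{Step 2: if $J$ is a set of $m-3$ independent roots
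in $P$, tight with a common sign at some $\omega\in Q_P$, then
$S\cap P\subseteq\spann J$.}
We may assume that the sign is $1$. Choose $g'\in G$ of value $1$ at
$z(\omega)$, $h'\in H$ of value $1$ at $z'(\omega)$, and $a\in A$ outside
$\spann J$. Then $J\cup\{a,g',h'\}$ is a basis. There is no triangle modulo
$\spann(J\cup\{g'\})$: its three inequalities and the $m-2$ equations of
$J\cup\{g'\}$ would make $z(\omega)\in Q$ admissible. By (C3), the roots in
this quotient lie on two lines, necessarily those of $a$ and $h'$. Thus a
root with nonzero $a$-coordinate has zero $h'$-coordinate. The same argument
at $z'(\omega)$ shows that it has zero $g'$-coordinate, so it lies in $P$.
The $a$-coordinate therefore vanishes on $S$, which proves the claim.

\smallskip\noindent\emph{Step 3: the dimension count.}
Put $T=S\cap P$, so that $\dim S=\dim T+2$. If the lemma fails, then
$\dim T\ge m-3$, and every set $J$ as in Step~2 spans $T$. For $m=4$ this is
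impossible, since two independent roots are tight at a vertex of $Q_P$.

For $m=5$, three independent roots are tight at each vertex $\omega$ of
$Q_P$. Two share a sign and so span $T$, and the third is outside $T$. A
tight root in $T$ and one in $P\setminus T$ cannot share a sign, because they
are independent and do not span $T$. Hence the tight roots in $T$ have a
common sign $\tau(\omega)$, and those in $P\setminus T$ have sign
$-\tau(\omega)$. Adjacent vertices share a tight root with the same sign, so
$\tau$ is constant on the connected graph of $Q_P$. This contradicts
$\tau(-\omega)=-\tau(\omega)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:five} when $r=m-2$]
Take $A$ and $S$ as in Lemma~\ref{lem:slice}. Among the circuits with
$\rho_A(B)=2$, choose $B$ of maximum rank. Every circuit has at most four
roots and is spanned by all but any one of them. By \eqref{eq:count}, $S$
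therefore contains every circuit with $\rho_A=2$, and every circuit of rank
at most two with $\rho_A=1$.

Suppose $B$ has rank $m-2$. Then $P_B=S$, and all roots lie in
$P_A\cup P_B$. Each circuit $C$ has $\rho_A(C)+\rho_B(C)\le2$. This is clear
if one term vanishes, and otherwise follows from \eqref{eq:count} for the
disjoint sets $C\setminus P_A$ and $C\setminus P_B$. Adding the anchor bounds
for $A$ and $B$ gives $\delta_1\le1$, a contradiction. In particular, the
proposition is proved for $m\le4$.

So $m=5$, $B$ is a triangle, and $P_A\oplus P_B$ is the whole space. We claim
that every circuit $C$ satisfies
\begin{equation}
 3\rho_A(C)+2\rho_B(C)\le6.
 \label{eq:mix}
\end{equation}
The anchor bounds for $A$ and $B$ then give $5\delta_1\le6$. If
$\rho_A(C)=0$, the claim holds because $\rho_B(C)\le3$.

Let $\rho_A(C)=1$. If $C$ had rank three, $P_C$ would contain neither $A$ nor
$B$, and so would miss two roots of each. These four roots are independent,
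contradicting Lemma~\ref{lem:slice} for $C$. Hence $C\subseteq S$, and
$\rho_B(C)\le\dim S-2\le1$.

Let $\rho_A(C)=2$. By the choice of $B$, the circuit $C$ is a triangle. We
must show $P_C=P_B$. Otherwise $B\cup C$ spans $S$, $\dim S=3$, and
$S\cap P_A$ is a line $\R u$. By the choice of $B$, no circuit span contains
$S$. Use (C2) to write $u$ and $-u$ as positive combinations of independent
sets $I_+,I_-\subseteq B\cup C$. Neither is a singleton, since $B\cup C$
avoids $P_A$. Each $I_\pm$ forms a circuit with an independent positive
representation of $\mp u$ by roots of $A$, so neither has three elements.
Thus $I_+$ and $I_-$ are distinct pairs, each parallel modulo $P_A$. A line
modulo $P_A$ carries at most two roots of $B\cup C$, so the pairs lie on
different lines. Then $I_+\cup I_-$ is a circuit spanning $S$, a
contradiction.
\end{proof}

\subsection{Second mechanism: triangles as coordinate planes}
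It remains to treat $m=5$ when every circuit has at most three roots. Choose
triangles $A,B$ with $\rho_A(B)=2$, and put $W=P_A\oplus P_B$.

The roots outside the hyperplane $W$ are not all parallel. If they were, the
roots in $W$, with normalized weights, would form a four-dimensional
configuration. By Section~\ref{sec:slice}, it has a $1$-admissible point at
which its mean squared value is at most one. Move this point orthogonally to
$W$ until a longest outside root has value one. The result is $1$-admissible
for the whole configuration and has $R\le1$, contrary to $\delta_1>1$.

\begin{lemma}[Adapted basis]
\label{lem:coord}
In this situation there is a basis in which every triangle spans a
coordinate plane.
\end{lemma}
\begin{proof}
There are roots on both sides of $W$, and hence two nonparallel roots
$c_1,c_2$ on opposite sides. Some positive combination of them is a nonzero
vector of $W$. Representing its negative over $A\cup B$ by (C2) produces a
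circuit, which must be a triangle $C=\{u,c_1,c_2\}$, say with $u\in A$.
Positive rescaling of roots changes neither circuits nor spans, so write
the three triangles as
\[
 u+a_1+a_2=0,\qquad b_0+b_1+b_2=0,\qquad u+c_1+c_2=0.
\]
They span the whole space. Call a root $g$ \emph{crossing} if it lies outside
$P_A\cup P_B\cup P_C$. By (C2) and the bound on circuit size, $-g$ is a
positive combination of two roots of $A\cup B\cup C$ that are not in the same
triangle. Fix such a pair for each $g$, and call its members \emph{parents}.

The roots $a_1,a_2$ are not both parents. Otherwise, after rescaling, there
are roots $g_j=-a_j-f_j$ for $j=1,2$, where each $f_j$ is a positive multiple
of a root in $B\cup\{c_1,c_2\}$. Then
\[
 g_1+g_2+c_1+c_2+f_1+f_2=0.
\]
This relation involves at least four roots, and those other than $g_2$ are
independent, since $g_1\notin P_B\oplus P_C$. They form a forbidden circuit.
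The same argument applies to $c_1,c_2$, so relabel to make $a_2$ and $c_2$
nonparents. Next, $b_0,b_1,b_2$ are not all parents. Otherwise there are roots
$g_j=-b_j-f_j$ for $j=0,1,2$, with each $f_j$ a positive multiple of $u$,
$a_1$, or $c_1$. The relation $\sum_j(g_j+f_j)=0$ involves at least four
roots, and those other than $g_0$ are independent. So we may assume that
$b_0$ is not a parent.

In the basis $u,a_1,c_1,b_1,b_2$, every root has at most two nonzero
coordinates, and crossing roots have no positive coordinate. Suppose a
triangle involves three or more coordinates. Each must occur with both
signs, and there are at most six nonzero entries. So the supports of its
roots are the three pairs from a set of three coordinates, and exactly three
entries are positive. At least two of the roots are therefore noncrossing,
which forces the supports to be $\{u,a_1\}$, $\{u,c_1\}$, and $\{a_1,c_1\}$.
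The last root $g$ is crossing, so both its coordinates are negative. Up to
exchanging $a_1$ and $c_1$, another root $h$ has negative $u$-coordinate and
positive $c_1$-coordinate. Then $\{g,h,u,a_1\}$ is a forbidden circuit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:five} when $(m,r)=(5,2)$]
Circuits other than triangles have rank at most one. By
Lemma~\ref{lem:anchor} and $\delta_1>1$, the triangles have positive
$\pi$-mass. Draw $X,Y$ independently from $\pi$ conditioned on triangles,
and let $\alpha_k$ be the probability that the plane of $X$ uses coordinate
$k$. Since $\sum_k\alpha_k=2$, Cauchy--Schwarz gives
\begin{equation}
 \mathbb E\,\rho_X(Y)=\sum_{k=1}^5\alpha_k(1-\alpha_k)\le2-\frac45=\frac65.
 \label{eq:overlap}
\end{equation}
The other circuits have $\rho_X\le1$. Averaging Lemma~\ref{lem:anchor} over
the anchor $X$ yields $\delta_1\le6/5$.
\end{proof}

\section{Transfer and the matching examples}
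\label{sec:transfer}
\paragraph{Upper bounds.}
If $U=0$, any single row returns $\wstar$. If $\LD=0$, so do any rows whose
features form a basis of $U$. Otherwise put $r_i=y_i-x_i^\top\wstar$, let $Z$
be the span of the features with $r_i=0$, and let $\Pi$ be the orthogonal
projection onto $E=U\cap Z^\perp$. For rows with $r_i\ne0$, set
\[
 v_i=\Pi x_i/r_i,\qquad \lambda_i=p_ir_i^2/\LD.
\]
By the normal equation $\sum_ip_ir_ix_i=0$, this is a configuration of
dimension $m=\dim E\le d$, and
\[
 L_D(\wstar+z)=(1+R(z))\,\LD\qquad(z\in E).
\]
Within $U$, the affine space $\wstar+E$ is defined by $\dim Z$ equations
$x_i^\top w=y_i$. On it, each condition $v_i^\top z=1$ or $v_i^\top z\le1$
is a condition on $w=\wstar+z$ of the kind allowed in Lemma~\ref{lem:real}.
So for every $s$-admissible $z$, the point $\wstar+z$ is a limit of outputs
with $U_q=U$ and at most $\dim Z+m+s\le d+s$ rows. Such outputs thus reach
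risk at most $(1+\delta_s+\varepsilon)\LD$. Proposition~\ref{prop:half}, with
$s=d-t$ and $\theta=1-t/d$, gives the upper bound of
Theorem~\ref{thm:half}. Proposition~\ref{prop:five} gives that of
Theorem~\ref{thm:five}, and also $\Gamma_4(5)\le2$.

\paragraph{Coordinate pairs.}
For the uniform instance $(e_j,1),(e_j,3)$ we have
$L_D(w)=1+\frac1d\sum_j(w_j-2)^2$. If a selection omits one row on coordinate
$j$, then $(\widehat w_j-2)^2=1$. If it omits both, then $\widehat w_j=0$ and
this term is $4$. Omitting at least $t$ rows therefore gives risk at least
$1+t/d$. Equality holds if one row is omitted on each of $t$ coordinates and
the others are weighted equally. This completes the proof of
Theorem~\ref{thm:half}.

\paragraph{Seven rows.}
Give weight $1/10$ to each of the features $e_1,e_2,e_3,-e_1-e_2-e_3$, and
weight $1/5$ to each of $e_4,e_5,-e_4-e_5$. With responses
$y_i=x_i^\top h+1$,
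\[
 L_D(w)=1+\sum_ip_i\bigl(x_i^\top(w-h)\bigr)^2 .
\]
Choose $h$ outside the finitely many proper subspaces spanned by features,
and scale it until $L_D>11/5$ on all of them. This disposes of selections with
$U_q\ne\R^5$. A spanning selection of at most six rows omits exactly one row
from at least one of the two blocks, and its output interpolates the other
rows of that block. The block then contributes $(3+9)/10$ or $(2+4)/5$ to the
sum, and both equal $6/5$. Equal weights on the first six rows give risk
exactly $11/5$. This completes the proof of Theorem~\ref{thm:five}.

\section{Conclusion}
Both sharp laws reduce to finding a low-risk point in a bounded polyhedron
with few defining rows. For $n\ge3d/2$, any circuit of rank at least two pays
for its extra row. At $(5,6)$, the constant $6/5$ comes from mixing two
anchors in \eqref{eq:mix} or from the overlap of two random coordinate planes
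in \eqref{eq:overlap}. The arguments of Section~\ref{sec:five} use $m\le5$,
and they do not settle the conjecture of \citet{zhang2026} for general
intermediate budgets.

\subsection*{Reproducibility statement}
All proofs appear in full above and use no computation. They have not been
machine-checked. The Lean~4 verification reported by \citet{liu2026} concerns
their own proof of Theorem~\ref{thm:half}.

\end{document}
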